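\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The number of equivocal binary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sequence with terms $\pm1$ is equivocal if its aperiodic autocorrelation does not determine it up to negation and reversal.
Katz, Rahman, and Ward asked whether the proportion of equivocal sequences tends to zero.
We prove that the number of equivocal sequences of length $\ell$ is $2\tau(\ell/3)\,2^{\ell/3}+O(1.2591^\ell)$, where $\tau$ counts divisors and the main term is absent if $3\nmid\ell$.
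Since $2^{1/3}=1.2599\ldots$, this is an asymptotic formula for lengths divisible by $3$.
At those lengths, all but an exponentially small proportion of equivocal sequences come from one explicit construction and have exactly one partner up to negation and reversal.
We deduce a corresponding expansion for the number of distinct autocorrelation functions.
We also show that the error term cannot have base smaller than $(4/3)^{3/4}=1.2408\ldots$, because square ice produces equivocal sequences whose lengths are powers of $2$.
\end{abstract}
\maketitle

\section{Introduction}

An instrument that records only the magnitude of a Fourier transform reports the autocorrelation of a signal, and many signals can share one autocorrelation.
In one dimension this ambiguity is severe: a generic complex sequence of length $\ell$ is one of $2^{\ell-2}$ essentially different candidates \cite{BP}.
The sequences used in communications and radar, however, often have only the terms $+1$ and $-1$.
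This paper determines how much of the ambiguity survives that restriction.

We use the terminology of Katz, Rahman, and Ward \cite{KRW}.
A {\it binary sequence of length $\ell$} is a polynomial $f=\sum_{j=0}^{\ell-1}f_jz^j$ with every $f_j\in\{1,-1\}$.
For a rational function $F$ with real coefficients we write $\conj F(z)=F(1/z)$, and for a polynomial we write $F^\dagger=z^{\deg F}\conj F$ for its reversal.
The {\it autocorrelation function} of $f$ is $f\conj f$.
Binary sequences $f$ and $g$ are {\it equicorrelational} if $f\conj f=g\conj g$, and {\it trivially} so if $g\in\{\pm f,\pm f^\dagger\}$.
Each equicorrelationality class is a union of trivial classes, whose number is its {\it volume}.
A class of volume greater than $1$ is {\it nontrivial}, and its members are {\it equivocal}.
Let $N_\ell$ be the number of equivocal binary sequences of length $\ell$.

The enumeration of binary autocorrelation functions goes back to Whitehead \cite{Whitehead}; see also \cite{OEIS}.
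Katz, Rahman, and Ward found all nontrivial classes for $\ell\le44$.
Their counts fluctuate wildly with $\ell$, and they asked whether $N_\ell/2^\ell\to0$ \cite[Open Problem 1.8]{KRW}.
The closest theorem known to us concerns the alphabet $\{0,1\}$.
Kogler \cite[Theorem 1.3]{Kogler}, settling a conjecture of Filaseta and Kalogirou \cite{FK}, showed that at most a fraction $8(3/4)^{\lfloor(n-1)/4\rfloor}$ of the $0/1$ polynomials of degree $n$ with constant term $1$ fail to be determined up to reversal.
That is an upper bound only.
Its proof uses the randomness of the polynomial modulo $2$, whereas all our sequences of a given length are congruent modulo $2$.

Our main result identifies the dominant source of ambiguity and counts it.
Suppose that $3k\mid\ell$ and $x=\pm z^k$.
Let $B$ have coefficient $\pm1$ at each $j$ with $0\le j<\ell$ and $(j\bmod 3k)<k$, and coefficient $0$ elsewhere.
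Then
\begin{equation}\label{golden}
f=(1+x-x^2)B\qquad\text{and}\qquad g=(1-x-x^2)B
\end{equation}
are equicorrelational binary sequences of length $\ell$.
We call such an $f$ {\it golden}, after the roots of the trinomial.
The cases $k=1$ and $k=\ell/3$ are instances of \cite[Proposition 5.5]{KRW}.
Let $\tau(n)$ be the number of positive divisors of $n$, with $\tau(n)=0$ if $n$ is not an integer.

\begin{theorem}\label{main}
We have
\[
N_\ell=2\,\tau(\ell/3)\,2^{\ell/3}+O(1.2591^\ell).
\]
All but $O(1.2591^\ell)$ of the equivocal binary sequences of length $\ell$ are golden and lie in a class of volume $2$.
\end{theorem}

As $1.2591<2^{1/3}$, the error is exponentially smaller than the main term whenever $3\mid\ell$.
In particular $N_\ell/2^\ell\to0$, and $\limsup N_\ell^{1/\ell}=2^{1/3}$.

\begin{corollary}\label{classes}
The binary sequences of length $\ell$ form $\tau(\ell/3)2^{\ell/3-2}+O(1.2591^\ell)$ nontrivial classes.
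The number of distinct autocorrelation functions that they have is
\[
2^{\ell-2}+2^{\lfloor \ell/2\rfloor-1}-\tau(\ell/3)\,2^{\ell/3-2}+O(1.2591^\ell).
\]
\end{corollary}

Table \ref{data} compares the first formula with the computed values.

\begin{table}[ht]
\caption{Numbers of nontrivial classes}\label{data}
\begin{tabular}{c|cccccc}
length $\ell$ & 27 & 30 & 33 & 36 & 39 & 42\\ \hline
count in \cite{KRW} & 349 & 1214 & 1105 & 8246 & 4102 & 17574\\
$\tau(\ell/3)2^{\ell/3-2}$ & 384 & 1024 & 1024 & 6144 & 4096 & 16384
\end{tabular}
\end{table}

Products like \eqref{golden}, with a four-term factor in place of the trinomial, suggest an error term of about $2^{\ell/4}=(1.189\ldots)^\ell$.
The truth is larger.

\begin{theorem}\label{ice}
If $\ell=4ab$ for integers $a,b$ with $\min(a,b)\to\infty$, then $N_\ell\ge(4/3)^{3\ell/4-o(\ell)}$.
In particular, this holds as $\ell\to\infty$ through powers of $2$.
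\end{theorem}

Here $(4/3)^{3/4}$ is the square root of Lieb's square ice constant \cite{Lieb}.

\begin{remark}
The last remark of \cite{KRW} asks how much ambiguity is inherited from shorter lengths through products $F(z^m)G(z)$ in which $F$ or $G$ is already equivocal.
No sequence of length below $9$ is equivocal \cite{KRW}.
So by Theorem \ref{main} the number of such products is at most
$2\sum_{d\mid\ell,\ 9\le d\le\ell/2}N_d2^{\ell/d}\le2^{\ell/6+o(\ell)}$.
They are an exponentially small proportion of the equivocal sequences when $\ell$ is a multiple of $3$ or a power of $2$.
\end{remark}

We do not determine the growth of $N_\ell$ when $3\nmid\ell$.

\begin{openproblem}
Theorems \ref{main} and \ref{ice} place $\limsup_{3\nmid\ell}N_\ell^{1/\ell}$ between $(4/3)^{3/4}$ and $1.2591$. Is it equal to $(4/3)^{3/4}$?
\end{openproblem}

To prove Theorem \ref{main}, we sort equicorrelational pairs $(f,g)$ by the function $(f-g)/(f+g)$.
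A {\it ratio} is a nonzero rational function $\psi$ with $\conj\psi=-\psi$ whose expansion at $0$ lies in $z\Z[[z]]$.
Let $X_\ell(\psi)$ be the set of pairs $(u,v)$ such that $v=\psi u$ and both $u+v$ and $u-v$ are binary sequences of length $\ell$.
The pair \eqref{golden} has ratio $x/(1-x^2)$.
Only $\exp(o(\ell))$ ratios need to be considered, and the heart of the paper is the following gap theorem.

\begin{theorem}\label{gap}
If the ratio $\psi$ is not of the form $x/(1-x^2)$ with $x=\pm z^k$ and $k\ge1$, then $|X_\ell(\psi)|\le1.259^\ell$ for every $\ell$.
\end{theorem}

We prove this by revealing the terms of $u$ from left to right and charging each free choice for slightly more than three terms on average.
The charges can be met because $X_\ell(\psi)$ is invariant under reversal, so that the statistics seen from the left must agree with those seen from the right.

Section \ref{prelim} contains the reduction to few ratios and the charging principle.
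Section \ref{gapproof} proves Theorem \ref{gap}, and Section \ref{mainproof} deduces Theorem \ref{main} and Corollary \ref{classes}.
Section \ref{iceproof} proves Theorem \ref{ice}.

\section{Preliminaries}\label{prelim}

We write $F_j$ for the coefficient of $z^j$ in $F$, and $\|F\|$ for the $L^2$ norm on the unit circle.
The Mahler measure $M$ is multiplicative and satisfies $M(F)\le\|F\|$.
The bound of Dubickas and Konyagin \cite{DK} for the number of polynomials of bounded measure is exponential in the degree, and we need a subexponential one.

\begin{lemma}\label{mahler}
There are $\exp(o(\ell))$ nonzero $A\in\Z[z]$ with $\deg A<\ell$ and $M(A)\le\ell^{1/4}$.
\end{lemma}
\begin{proof}
Let $\ell$ be large, $K=\lceil\ell/\sqrt{\log\ell}\,\rceil$, and $\rho=1-1/K$.
For $z=\exp(2\pi it)$ we have $|A(z)|=M(A)\prod_\alpha|1-\alpha z|$, a product over fewer than $\ell$ numbers with $|\alpha|\le1$.
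Put $F(t)=\sum_\alpha\log|1-\rho\alpha z|$.
The identity $|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)$ gives
\begin{equation}\label{envelope}
|A(z)|\le \ell^{1/4}\rho^{-\ell/2}\exp F(t).
\end{equation}
Moreover $\int_0^1F=0$ and
\[
\int_0^1|F''|\le4\pi^2\sum_\alpha\int_0^1\frac{dt}{|1-\rho\alpha z|^2}\le4\pi^2\ell K.
\]
Let $I_r=[r/K,(r+1)/K]$, $a_r=\lfloor F(r/K)\rfloor$, and $d_r=\lceil K^{-1}\int_{I_r}|F''|\rceil$.
Then $\sum_{0\le r<K}d_r=O(\ell)$ and
$|a_{r+1}-2a_r+a_{r-1}|\le d_{r-1}+d_r+2$.
The data $(a_r,d_r)_{0\le r<K}$ are therefore determined by $a_0,a_1=O(\ell\log\ell)$ and by at most $2K$ integers whose absolute values sum to $O(\ell)$.
As $K=o(\ell)$, there are $\exp(o(\ell))$ possibilities for the data.

Fix the data.
On $I_r$, let $\Phi$ be $1+d_r$ plus the linear function with end values $a_r$ and $a_{r+1}$.
Then $F\le\Phi\le F+2d_r+1$ on $I_r$, so $\int_0^1\Phi=O(\ell/K)$.
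Let $h$ be the bounded outer function on the unit disc with $h(0)=1$ and boundary modulus $\exp(\int_0^1\Phi-\Phi)$.
By \eqref{envelope}, every $A$ with these data has $\|Ah\|^2\le\ell^{1/2+o(1)}$.

Put $n_j=\lfloor\operatorname{Re}(Ah)_j+1/2\rfloor$ for $0\le j<\ell$.
Since $(Ah)_j-A_j$ depends only on $A_0,\dots,A_{j-1}$, the $n_j$ determine $A$.
Also $\sum n_j^2\le4\|Ah\|^2\le\ell^{2/3}$, which leaves at most $(2\ell+1)^{\ell^{2/3}}$ possibilities.
\end{proof}

The factorization in the next proof is classical; see \cite{RS} and \cite[Theorem 1.1]{KRW}.

\begin{lemma}\label{few}
There is a set $\Psi_\ell$ of $\exp(o(\ell))$ ratios with the following property.
If $f$ and $g$ are nontrivially equicorrelational binary sequences of length $\ell$, then there are $\psi\in\Psi_\ell$ and $(u,v)\in X_\ell(\psi)$ with $u+v=f$ and $u-v\in\{\pm g,\pm g^\dagger\}$.
\end{lemma}
\begin{proof}
Write $f=AB$ and $g=A'B$ in $\Z[z]$ with $A$ and $A'$ coprime.
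These factors have end coefficients $\pm1$, and $A$ and $A'$ have equal degree.
From $AA^\dagger=A'A'^\dagger$ we get $A'=\pm A^\dagger$.
Thus $g/f=\pm A^\dagger/A$ and $g^\dagger/f=\pm B^\dagger/B$.
Since $M(A)M(B)\le\sqrt\ell$, some $F\in\{A,B\}$ has $M(F)\le\ell^{1/4}$.

Choose $g'\in\{\pm g,\pm g^\dagger\}$ so that $\varphi=g'/f$ equals $\pm F^\dagger/F$ and $\varphi(0)=1$.
Put $u=(f+g')/2$, $v=(f-g')/2$, and $\psi=v/u=(1-\varphi)/(1+\varphi)$.
Then $u_0=\pm1$, $v_0=0$, $v\ne0$, and $\varphi\conj\varphi=1$, so $\psi$ is a ratio.
It is determined by $F$, and Lemma \ref{mahler} applies.
\end{proof}

For the rest of this section, fix $\ell$ and $\psi$ with $X=X_\ell(\psi)$ nonempty.
If $(u,v)\in X$, then $u$ and $v$ have coefficients in $\{0,\pm1\}$, and their supports partition $\{0,\dots,\ell-1\}$.
These supports are the same for all members of $X$, since
$(1+\psi)u\equiv1+z+\cdots+z^{\ell-1}\pmod2$.

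A {\it form} is an expression $L=\alpha u+\beta v$ with $\alpha,\beta\in\Z[z,z^{-1}]$, regarded as a function on $X$.
Its {\it symbol} is the Laurent series $\alpha+\beta\psi$, and its {\it mirror} is the form $\conj\alpha u-\conj\beta v$.
Let $\Phi$ be an even function of finitely many real variables with $\Phi(0)=0$.
An expression $\Phi(L,L',\dots)$ is evaluated {\it at $j$} by substituting the coefficients $L_j,L'_j,\dots$.
Its {\it total} $T[\Phi(L,L',\dots)]$ is the sum of these values over $j\in\Z$, averaged over $X$.

\begin{lemma}\label{mirror}
A total is unchanged if all its forms are multiplied by the same monomial $\pm z^n$, or if all are replaced by their mirrors.
\end{lemma}
\begin{proof}
The first claim is clear.
Since $\conj\psi=-\psi$, the map $(u,v)\mapsto(z^{\ell-1}\conj u,-z^{\ell-1}\conj v)$ permutes $X$.
The $j$th coefficient of $L$ at the image is the $(\ell-1-j)$th coefficient of the mirror of $L$ at $(u,v)$.
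\end{proof}

Two members of $X$ {\it split at $j$} if $j$ is the first index at which their components $u$ differ.
We name them $\omega_+$ and $\omega_-$, according as $u_j=1$ or $u_j=-1$.
Their components $u$ differ by $2z^j+O(z^{j+1})$, so
\begin{equation}\label{jump}
L_j(\omega_+)-L_j(\omega_-)=2c\quad\text{if the symbol of $L$ is $c+O(z)$.}
\end{equation}
A quantity is {\it steady} at a split if it has the same value at $j$ in both members.
In particular, a form with symbol $O(z)$ is steady.

From now on $\lambda=1.259$.
Call a pair of reals $(r,s)$ {\it admissible} if $\lambda^{-r}+\lambda^{-s}\le1$.
A {\it cost} is a family of functions $C_j\colon X\to[0,\infty)$, for $j\in\Z$, such that the average of $\sum_jC_j$ over $X$ is at most $\ell$.
The next lemma is a form of Kraft's inequality.

\begin{lemma}\label{kraft}
Suppose that there is a cost for which $(C_j(\omega_+),C_j(\omega_-))$ is admissible whenever $\omega_+$ and $\omega_-$ split at $j$. Then $|X|\le\lambda^\ell$.
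\end{lemma}
\begin{proof}
We claim that $\sum_{\omega\in Y}\lambda^{-\sum_{j\ge i}C_j(\omega)}\le1$ for every $Y\subseteq X$ whose components $u$ agree before index $i$.
This is clear if $|Y|\le1$.
Otherwise divide $Y$ into $Y_+$ and $Y_-$ at the first index $j$ of disagreement.
By induction on $|Y|$, the sum is at most $\max_{Y_+}\lambda^{-C_j}+\max_{Y_-}\lambda^{-C_j}\le1$.
Take $Y=X$ and apply Jensen's inequality to get $|X|\lambda^{-\ell}\le1$.
\end{proof}

Direct evaluation gives the following upper bounds for $\lambda^{-r}+\lambda^{-s}$.
\begin{equation}\label{pairs}
\begin{array}{c|ccccccc}
r&2&2.22&3.03&1.4&1.62&2.6&3\\
s&4.35&4&3.03&5.75&5.4&3.6&3.5\\ \hline
\text{bound}&.999&.998&.996&.991&.977&.986&.948
\end{array}
\end{equation}
Admissibility is preserved by swapping the entries or increasing them.
By convexity we also have the following rule.
\begin{itemize}
\item[(R)] If $r\le s$ and $(r,s+t)$ is admissible, then so is $(r+t_1,s+t_2)$ whenever $t_1,t_2\ge0$ and $t_1+t_2\ge t$.
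\end{itemize}

\section{Proof of Theorem \ref{gap}}\label{gapproof}

We may assume that $X=X_\ell(\psi)$ is nonempty.
The members $\omega$ and $-\omega$ split at $0$, and the terms of $v$ have absolute value at most $1$.
So by \eqref{jump} the first nonzero coefficient of $\psi$ is $\pm1$.
Since $\conj\psi=-\psi$, the series $\psi$ is not a monomial.
Thus
\[
\psi=x+y+O(z^{m+1}),\qquad x=\pm z^k,\quad y=cz^m,\quad 0<k<m,\quad c\in\Z\setminus\{0\}.
\]
For $i\in\Z$ define the forms
\[
s_{2i}=(-1)^ix^{-2i}u,\qquad s_{2i+1}=(-1)^ix^{-2i-1}v,
\]
and the indicators $p_i=\one[s_i=s_{i+1}\ne0]$.
(Subscripts on $s$ and $p$, and later on $t$, are labels and not coefficient indices.)
Every $s_i$ has coefficients in $\{0,\pm1\}$, with support independent of the member of $X$.

We have $s_{i+2}=-x^{-2}s_i$, and the mirror of $s_i$ is $s_{-i}$.
By Lemma \ref{mirror}, totals are invariant under $i\mapsto i+2$ and under $i\mapsto-i$; the latter sends $p_i$ to $p_{-i-1}$.
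As $|s_0|+|s_1|=2p_0+|s_0-s_1|$, we obtain
\begin{equation}\label{budget}
T[2p_0+|s_0-s_1|]=T[2p_0+|s_0-s_{-1}|]=\ell.
\end{equation}

Whenever we consider a split at $j$, all expressions are evaluated at $j$.
The symbols of $s_0$ and $s_1$ are $1+O(z)$, and those of the $s_i$ with $i<0$ are $O(z)$.
Hence
\begin{equation}\label{split}
s_0=s_1=\pm1\text{ in }\omega_\pm,\qquad\text{and $s_i$ is steady for $i<0$.}
\end{equation}

\begin{lemma}\label{far}
If $m>3k$, then $|X|\le\lambda^\ell$.
\end{lemma}
\begin{proof}
Consider
\begin{align*}
C={}&2p_0+p_0|s_0-s_{-1}|+(1-p_2)|s_2-s_1|-0.6\,p_0(1-p_2)\\
&+0.35\,p_{-3}(1-p_{-1})+0.22\,p_{-1}(1-p_{-3})+0.03\,p_0(1-p_{-2}).
\end{align*}
This is nonnegative.
The third term has the same total as $(1-p_0)|s_0-s_{-1}|$, so the first three terms have total $\ell$ by \eqref{budget}.
Each of the other four products has total $T[p_0]-T[p_0p_2]$, and their coefficients sum to $0$.
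So $C$ is a cost.

At a split, $s_2-s_3=x^{-3}(v-xu)$ is steady because $m>3k$.
Since supports are fixed, $p_2$ is steady too.
If $s_2$ is not steady, then $s_2$ and $s_3$ change by the same amount $\pm2$, which forces $p_2=1$.

First omit the two terms of $C$ that contain $1-p_2$.
If $s_{-1}\ne0$, one member has $p_{-1}=1$ and $|s_0-s_{-1}|=0$, and the other has $p_{-1}=0$ and $|s_0-s_{-1}|=2$.
The costs are then at least $(2,4.35)$ if $p_{-3}=1$, and at least $(2.22,4)$ if $p_{-3}=0$.
If $s_{-1}=0$, then $p_{-2}=0$ and the costs are at least $(3.03,3.03)$.
These pairs are admissible, which settles the case $p_2=1$.

If $p_2=0$, then $s_2$ is steady.
The omitted terms subtract $0.6$ from each cost and add $|s_2-1|$ and $|s_2+1|$, whose sum is $2$.
By (R), it is enough that $(1.4,5.75)$, $(1.62,5.4)$, and $(2.43,4.43)$ are admissible, which follows from \eqref{pairs}.
Lemma \ref{kraft} completes the proof.
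\end{proof}

\begin{lemma}\label{big}
If $|c|\ge2$, then $|X|\le\lambda^\ell$.
\end{lemma}
\begin{proof}
The form $L=z^{-m}(v-xu)$ has symbol $c+O(z)$ and coefficients in $[-2,2]$.
So $|L|=2$ in both members at any split.
By \eqref{budget}, $2p_0+|L|$ is a cost, and its values at a split are $(4,4)$.
\end{proof}

From now on $c=\pm1$ and $m\le3k$.
Put $t_i=-xy^{-1}s_i$ and
\[
D=t_0-t_1=y^{-1}(v-xu),\qquad \widetilde D=s_0-s_{-1}=u+xv,\qquad E=D-\widetilde D.
\]
The symbols of $D$ and $\widetilde D$ are $1+O(z)$, and that of $E$ is $y^{-1}\bigl((1-xy)\psi-x-y\bigr)$.
By \eqref{budget},
\begin{equation}\label{budgetD}
T[2p_0+|D|]=T[2p_0+|\widetilde D|]=\ell.
\end{equation}
At a split, the integers $b=s_{-1}$ and $e=s_0-D$ are steady.
Since $|D|\le2$ in both members, $b$ and $e$ both lie in $\{0,\pm1\}$, and
\begin{equation}\label{values}
|D|=1\mp e,\qquad|\widetilde D|=1\mp b,\qquad E=b-e\qquad\text{in }\omega_\pm.
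\end{equation}

\begin{lemma}\label{near}
If $m<3k$ or $y=-x^3$, then $|X|\le\lambda^\ell$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
q&=\one[s_0=s_1\ne0,\text{ and }t_0=s_0\text{ or }t_1=-s_0],\\
\widetilde q&=\one[t_0=t_{-1}\ne0,\text{ and }s_0=t_0\text{ or }s_{-1}=-t_0],\\
W&=\tfrac12(|D|+|\widetilde D|)-\tfrac15|E|\ge0,\\
C'&=2p_0+(1+q-\widetilde q)W\ge0.
\end{align*}
Taking mirrors and then multiplying by $-xy^{-1}$ exchanges $s_i$ with $t_{-i}$.
This exchanges $q$ with $\widetilde q$ and preserves $W$.
Lemma \ref{mirror} gives $T[qW]=T[\widetilde qW]$, and so by \eqref{budgetD}
\begin{equation}\label{surplus}
T[C']+\tfrac15T[|E|]=\ell.
\end{equation}

At a split $D=t_0-t_1$ changes by $2$, so exactly one of $t_0$ and $t_1$ changes.
Thus one of the following holds in both members:
\[
\text{(U)}\ \ t_0=s_0\text{ and }t_1=e;\qquad\qquad\text{(V)}\ \ t_1=-s_0\text{ and }t_0=-e.
\]
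In particular $q=1$ in both members.

We claim that $\widetilde q=0$ in at least one member, unless $b=e\ne0$.
Suppose that $\widetilde q=1$ in both.
If $y=-x^3$, then $t_0=t_{-1}=-s_1=-s_0$ in both members, contrary to (U) and to (V).
If $m<3k$, then $t_{-1}=x^2y^{-1}v$ is steady, so $t_0$ is steady and nonzero, and (V) holds with $e\ne0$.
In the member with $s_0=e$ we have $s_0\ne t_0$, and so $b=s_{-1}=-t_0=e$.
This proves the claim.

The coefficient of $W$ in $C'$ is therefore at least $1$ in both members.
Unless $b=e\ne0$, it is $2$ in at least one of them.
With \eqref{values}, this gives the following table, in which the pairs are unordered.
\[
\begin{array}{c|c|c}
&\text{values of }W&\text{lower bounds for }C'\\ \hline
b=e\ne0&(0,2)&(2,4)\\
b=e=0&(1,1)&(3,4)\\
b=-e\ne0&(0.6,0.6)&(2.6,3.2)\\
\text{exactly one of $b,e$ is $0$}&(0.3,1.3)&(2.6,3.3)\text{ or }(2.3,4.6)
\end{array}
\]

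Suppose first that $\psi\ne(x+y)/(1-xy)$.
Then the symbol of $E$ is nonzero, say of order $n$.
By \eqref{surplus}, $C=C'+\frac15|z^{-n}E|$ is a cost.
At a split, $z^{-n}E$ changes by at least $2$, so the two added amounts sum to at least $0.4$.
Adding $0.4$ to the larger entry of any pair in the last column gives a pair that dominates $(2,4.35)$ or $(2.6,3.6)$.
So (R) and Lemma \ref{kraft} apply.

Now suppose that $\psi=(x+y)/(1-xy)$, so that $E=0$ and $b=e$.
With $f=u+v$ we have $D=(1+x^2)f/(1+x+y-xy)$.
Modulo $2$ and $z^\ell$, this gives
\[
D\equiv\frac{(1+z^k)f}{1+z^m}\equiv\frac{1+z+\cdots+z^{k-1}}{1+z^m}.
\]
Thus $D$, and hence $s_0-s_1$, has at least $k\ell/m\ge\ell/3$ odd coefficients.
Since $|s_0|+|s_1|=2|s_0s_1|+\one[s_0-s_1\text{ is odd}]$, we get $T[|s_0s_1|]\le\ell/3$.
Consequently $C''=3p_0+3\cdot\one[|D|=2]$, whose total is $3T[|s_0s_1|]$, is a cost.
So is $C=(C'+C'')/2$.

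If $e=0$ at a split, then $C''$ has values $(3,3)$, and $C$ is at least $(3,3.5)$.
If $e\ne0$, then $C'\ge2$ and $C''=3$ in the member with $D=0$, while $C'\ge4$ and $C''=6$ in the other.
So $C$ is at least $(2.5,5)$.
Both pairs are admissible.
\end{proof}

There remains the case $y=x^3$, in which $\psi$ imitates the golden ratio function $\psi_0=x/(1-x^2)$ through order $3k$.
The rational function $\varphi=(1-\psi)/(1+\psi)$ has real coefficients, has modulus $1$ on the unit circle, and satisfies $\varphi(0)=1$.
So $\varphi=\Theta_2/\Theta_1$, where $\Theta_1$ and $\Theta_2$ are finite Blaschke products with real coefficients, no common zero, and
$\Theta_1(0)=\Theta_2(0)=\mu>0$.

Comparing the coefficients of two such products is Smyth's method \cite{Smyth}.
Borwein, Hare, and Mossinghoff \cite{BHM} used it to show that a nonreciprocal polynomial with odd coefficients has Mahler measure at least $(1+\sqrt5)/2$.
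Their extremal example corresponds to $\psi_0$, for which $\mu^{-2}=2.618\ldots$.
We need a gap above that value.

\begin{lemma}\label{schur}
If $y=x^3$ and $\psi\ne\psi_0$, then $\mu^{-2}\ge13/4$.
\end{lemma}
\begin{proof}
Let $\theta=(\sqrt5-1)/2$ and $\gamma=\theta\mu$, and put
\[
G_1=\Theta_1\,\frac{\theta-x}{1-\theta x},\qquad G_2=\Theta_2\,\frac{\theta+x}{1+\theta x}.
\]
The quotient of the first fraction by the second is
\[
\frac{1-x-x^2}{1+x-x^2}=\frac{1-\psi_0}{1+\psi_0}.
\]
Write $\psi-\psi_0=nz^R+O(z^{R+1})$, where $n$ is a nonzero integer and $R>3k$.
Then $G=(G_1+G_2)/2$ and $H=(G_1-G_2)/2$ satisfy $G(0)=\gamma$ and $H=n\gamma z^R+O(z^{R+1})$.
Let $\eta$ be the coefficient of $z^{2k}=x^2$ in $G$, and let $\sigma=|\eta|/(1-\gamma^2)$.
We prove that
\begin{equation}\label{two}
\gamma\le(1-\gamma^2)(1-\sigma^2)\qquad\text{and}\qquad\frac\mu\theta\le\frac{\sigma+\theta^2}{1+\theta^2\sigma}.
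\end{equation}

Since $|G\pm H|=1$ on the circle, $(F_1,F_2)\mapsto(GF_1+HF_2,\,HF_1+GF_2)$ is an isometry of $L^2\oplus L^2$.
Let $\varepsilon$ be the sign of $n$, and let
\[
\beta=\frac{\gamma\eta}{1-\gamma^2},\qquad P=1+\beta x^2,\qquad Q=\gamma+(\eta+\beta\gamma)x^2.
\]
Take the inner product of the image of $(P,\varepsilon z^R\conj Q)$ with $(Q,\varepsilon z^R\conj P)$.
The two terms involving $G$ each equal $\langle GP,Q\rangle=\|Q\|^2$.
The term $\langle Hz^R\conj Q,Q\rangle$ vanishes because $2R-2k>2k$.
Finally $\varepsilon\langle HP,z^R\conj P\rangle=|n|\gamma$.
The Cauchy--Schwarz inequality gives $2\|Q\|^2+\gamma\le\|P\|^2+\|Q\|^2$.
As $\|P\|^2-\|Q\|^2=(1-\gamma^2)(1-\sigma^2)$, this is the first inequality in \eqref{two}.

Let $G_i^\circ(x)$ be the part of $G_i$ with exponents divisible by $k$, viewed as a function of $x$.
It is the mean of $G_i$ over the $k$ values of $z$ lying above $x$.
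So it is bounded by $1$ on the disc, and $G_1^\circ(\theta)=G_2^\circ(-\theta)=0$.
Because $R>3k$,
\[
F(x)=\tfrac12\bigl(G_1^\circ(x)+G_2^\circ(-x)\bigr)=\gamma+\eta x^2+O(x^4),
\]
and $F(\theta)=0$.
By Schwarz's lemma, $h=x^{-2}(F-\gamma)/(1-\gamma F)$ is bounded by $1$ on the disc.
It satisfies $|h(0)|=\sigma<1$, $h=h(0)+O(x^2)$, and $h(\theta)=-\mu/\theta$.
Schwarz's lemma applied again gives $|h(\theta)-h(0)|\le\theta^2|1-h(0)h(\theta)|$, which implies the second inequality in \eqref{two}.

Suppose that $\mu^2>4/13$.
Then $\mu/\theta>0.897$ and $\gamma>0.342$.
The first inequality in \eqref{two} gives $\sigma<0.783$.
Since $\theta^2<0.382$, the second gives
\[
\frac\mu\theta<\frac{0.783+0.382}{1+0.783\cdot0.382}<0.897,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{close}
If $y=x^3$ and $\psi\ne\psi_0$, then $|X|\le\lambda^\ell$.
\end{lemma}
\begin{proof}
Let $\nu=\sqrt{13}/2$.
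For $(u,v)\in X$, put $w=\nu\mu(u+v)/\Theta_1$.
Since $(u+v)\Theta_2=(u-v)\Theta_1$, the function $w$ is holomorphic on the closed disc.
By Lemma \ref{schur}, $\sum_jw_j^2=\nu^2\mu^2\ell\le\ell$.
So by \eqref{budgetD}, $C=(2p_0+|D|+w^2)/2$, evaluated coefficientwise, is a cost.

We have $w=(\nu+O(z))u$.
So at a split, $w_j=r\pm\nu$ in $\omega_\pm$ for some real $r$.
By \eqref{values} the two costs are $25/8+r^2/2\pm(r\nu-e/2)$.
Let $\kappa=\log\lambda=0.230317\ldots$.
Using $\cosh t\le\exp(t^2/2)$ and $|e|\le1$, and then maximizing over $r$, we find that
\begin{align*}
\log\bigl(\lambda^{-C_j(\omega_+)}+\lambda^{-C_j(\omega_-)}\bigr)
&\le\log2-\frac{25\kappa}8-\frac{\kappa r^2}2+\frac{\kappa^2}2\Bigl(|r|\nu+\frac12\Bigr)^2\\
&\le\log2-\frac{25\kappa}8+\frac{\kappa^2}{8-26\kappa}\\
&<0.69315-0.71974+0.02637<0.
\end{align*}
Lemma \ref{kraft} applies.
\end{proof}

Lemmas \ref{far}, \ref{big}, \ref{near}, and \ref{close} cover every ratio other than $x/(1-x^2)$.
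This proves Theorem \ref{gap}.\hfill\qedsymbol

\section{Proofs of Theorem \ref{main} and Corollary \ref{classes}}\label{mainproof}

We first count the pairs that Theorem \ref{gap} leaves out.

\begin{lemma}\label{goldcount}
Let $x=\pm z^k$.
The set $X_\ell(x/(1-x^2))$ is empty unless $3k\mid\ell$, and then $(u+v,u-v)$ runs through the $2^{\ell/3}$ pairs \eqref{golden}.
The number of equivocal golden sequences of length $\ell$ is $2\tau(\ell/3)2^{\ell/3}+O(\ell^22^{\ell/6})$.
No golden sequence satisfies $f^\dagger=\pm f$.
\end{lemma}
\begin{proof}
If $(u,v)$ lies in the set, then $B=v/x$ is a polynomial with coefficients in $\{0,\pm1\}$, and $u\pm v=(1\pm x-x^2)B$.
Multiplying $u+v$ by $1+z^k$ gives
\[
(1+z^{3k})B\equiv(1+z^\ell)(1+z+\cdots+z^{k-1})\pmod2.
\]
So the intervals $[0,k)$ and $[\ell,\ell+k)$ cover the same residues modulo $3k$.
This forces $3k\mid\ell$, and the congruence then shows that $B$ has the support required in \eqref{golden}.
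The converse is clear.

There are $2\tau(\ell/3)$ choices of $x$.
Since $f^\dagger=-(1-x-x^2)B^\dagger$, the pair \eqref{golden} is trivial only if $B=\pm B^\dagger$, which happens for $O(2^{\ell/6})$ choices of $B$.
The families for $x$ and $-x$ are disjoint, as one sees from $f_k/f_0$.
Reversal exchanges these two families, so $f^\dagger\ne\pm f$.

Each family partitions the indices into triples $\{j,j+k,j+2k\}$, on each of which $f$ is determined up to sign.
For two different values of $k$ the partitions share no triple, so every block of their join has at least six elements.
The two families therefore share at most $2^{\ell/6}$ sequences, and the count follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $P_\ell$ be the sum, over all binary sequences $f$ of length $\ell$, of one less than the volume of the class of $f$.
Thus $P_\ell$ counts pairs consisting of a sequence $f$ and another trivial class equicorrelational to it.
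Lemma \ref{few} maps these pairs injectively into the union of the sets $X_\ell(\psi)$ with $\psi\in\Psi_\ell$.
By Theorem \ref{gap} and Lemma \ref{goldcount},
\[
P_\ell\le2\tau(\ell/3)2^{\ell/3}+\exp(o(\ell))\,1.259^\ell.
\]
If $G_\ell$ is the number of equivocal golden sequences, then $G_\ell\le N_\ell\le P_\ell$.
Lemma \ref{goldcount} now shows that all three numbers equal $2\tau(\ell/3)2^{\ell/3}+O(1.2591^\ell)$.
Every equivocal sequence that is not golden contributes $1$ to $N_\ell-G_\ell$.
Every sequence in a class of volume greater than $2$ contributes at least $1$ to $P_\ell-N_\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{classes}]
A class of volume $2$ has at most eight members.
So by Theorem \ref{main}, all but $O(1.2591^\ell)$ equivocal sequences lie in classes of volume $2$ whose members are all golden.
Such a class has exactly eight members, by the last claim of Lemma \ref{goldcount}.
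Hence the number of nontrivial classes and the sum over all classes of $(\text{volume}-1)$ both equal $N_\ell/8+O(1.2591^\ell)$.

By Burnside's lemma, negation and reversal have $2^{\ell-2}+2^{\lfloor\ell/2\rfloor-1}$ orbits on the binary sequences of length $\ell$.
Subtracting the sum of $(\text{volume}-1)$ from this gives the number of autocorrelation functions.
\end{proof}

\section{Square ice}\label{iceproof}

A {\it height function} on a graph is an integer-valued function on its vertices that changes by exactly $1$ along each edge.
We use Lieb's theorem \cite{Lieb} in its height function form: the $n\times n$ square grid has $(4/3)^{3n^2/2+o(n^2)}$ height functions that vanish at a given corner.
Call this number $H_n$.

Let $\ell=4ab$, and let
\[
\Lambda=\{(i,j)\in\Z^2:\ -1\le i\le2a-1,\ -1\le j\le2b-1,\ i\equiv j\ (\mathrm{mod}\ 2)\},
\]
with edges in the directions $(1,\pm1)$.
This is a region of a rotated square grid.
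The function
\[
d(i,j)=\min(i+1,\ j+1,\ 2a-1-i,\ 2b-1-j)
\]
is a height function on $\Lambda$.
Call a height function on $\Lambda$ {\it flat} if it vanishes wherever $d$ does.
The following lemma uses a standard reflection argument.

\begin{lemma}\label{flat}
As $\min(a,b)\to\infty$, there are at least $(4/3)^{3\ell/4-o(\ell)}$ flat height functions on $\Lambda$.
\end{lemma}
\begin{proof}
Fix $n\ge2$.
Some choice of boundary values on the $n\times n$ grid is shared by at least $2^{-4n}H_n$ height functions that vanish at the given corner.
Cover the infinite rotated grid by such boxes, starting with the given corner at $(-1,-1)$ and reflecting repeatedly in the sides.
Fill each box independently with the reflected copy of one of those functions.
The result is a height function $h$ with $|h|\le2n$ and $h\equiv d\pmod2$ on $\Lambda$.

The maximum and minimum of two height functions of the same parity are height functions.
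So $\max(-d,\min(h,d))$ is a flat height function, and it agrees with $h$ wherever $d\ge2n$.
That region contains $(\ell/2-o(\ell))/(n-1)^2$ boxes, each of which can be filled in at least $2^{-4n}H_n$ ways.
The lemma follows from Lieb's theorem on taking $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ice}]
Let $x=z$ and $y=z^{2a}$.
For a flat height function $h$, put
\[
B=\sum_{(i,j)\in\Lambda}(-1)^{(i-j)/2}h(i,j)\,x^iy^j,
\]
and let $f=(1+x+y-xy)B$ and $g=(1-x-y-xy)B$.
Only terms with $0\le i\le2a-2$ and $0\le j\le2b-2$ occur in $B$, so $f$ determines $h$.

The monomials $x^iy^j$ with $0\le i<2a$ and $0\le j<2b$ are $1,z,\dots,z^{\ell-1}$.
In each of $f$ and $g$, the coefficient of such a monomial is
\[
\pm\bigl(h(i,j)-h(i-1,j-1)\bigr)\quad\text{or}\quad\pm\bigl(h(i-1,j)-h(i,j-1)\bigr),
\]
according as $i-j$ is even or odd.
So $f$ and $g$ are binary sequences of length $\ell$.
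They are equicorrelational because $(1+x+y-xy)^\dagger=-(1-x-y-xy)$.

The pair is trivial only if $B=\pm B^\dagger$.
In that case $h$ is determined by the sign and by its rows with $0\le j\le b-1$.
Each row has at most $2^a$ possibilities given the preceding one, so at most $2^{\ell/4+1}$ functions $h$ give a trivial pair.
As $2^{1/4}<(4/3)^{3/4}$, Lemma \ref{flat} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} R.~Beinert and G.~Plonka, Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes, {\it J. Fourier Anal. Appl.} {\bf 21} (2015), 1169--1198.

\bibitem{BHM} P.~Borwein, K.~G. Hare, and M.~J. Mossinghoff, The Mahler measure of polynomials with odd coefficients, {\it Bull. London Math. Soc.} {\bf 36} (2004), 332--338.

\bibitem{DK} A.~Dubickas and S.~V. Konyagin, On the number of polynomials of bounded measure, {\it Acta Arith.} {\bf 86} (1998), 325--342.

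\bibitem{FK} M.~Filaseta and A.~Kalogirou, On the irreducibility of the non-cyclotomic part of most $0,1$-polynomials with few terms, {\it Integers} {\bf 26A} (2026), A10.

\bibitem{KRW} D.~J. Katz, A.~Rahman, and M.~J Ward, Sequences with identical autocorrelation functions, arXiv:2308.07467.

\bibitem{Kogler} C.~Kogler, The Odlyzko--Poonen conjecture on irreducibility of random polynomials, arXiv:2609.26771.

\bibitem{Lieb} E.~H. Lieb, Residual entropy of square ice, {\it Phys. Rev.} {\bf 162} (1967), 162--172.

\bibitem{OEIS} The On-Line Encyclopedia of Integer Sequences, entry A006606.

\bibitem{RS} J.~Rosenblatt and P.~D. Seymour, The structure of homometric sets, {\it SIAM J. Algebraic Discrete Methods} {\bf 3} (1982), 343--350.

\bibitem{Smyth} C.~J. Smyth, On the product of the conjugates outside the unit circle of an algebraic integer, {\it Bull. London Math. Soc.} {\bf 3} (1971), 169--175.

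\bibitem{Whitehead} E.~G. Whitehead, Jr., Autocorrelation of $(+1,-1)$ sequences, in {\it Combinatorial Mathematics (Canberra, 1977)}, Lecture Notes in Math. 686, Springer, 1978, 329--336.

\end{thebibliography}

\end{document}
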